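\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\K}{\mathcal K}
\newcommand{\Err}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\HH}{\mathbb H}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nC}[1]{\|#1\|_{\bm C}}

\title{\bf Extreme Mixture Quantiles Estimated from Selected Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which order statistics of a sample of size $N$ are informative about the quantile of level $1-N^{-\alpha}$, where $\alpha>1$ is fixed. Above the median, the quantile function is assumed to be a nonnegative mixture of generalized Pareto quantile functions, with an unknown, finite, nonnegative tail index. For every set of ranks, we give a closed formula for the minimax relative error up to a factor $N^{o(1)}$, and we attain it by constrained linear regression. We then find the exact exponent for blocks of consecutive ranks. Every method that keeps only the largest $N^{\delta}$ observations, $\delta<1$, loses a power of $N$. In contrast, deleting the largest $N^{\delta}$ observations leaves the exponent unchanged if and only if $\delta\le 1-2/\pi$. Finally, we solve the optimal spacing problem at the level of exponents. The best placement of $\beta\log N$ sample quantiles has an explicit limiting density that does not depend on $\alpha$, and $J$ sample quantiles can match the whole sample if and only if $J/\log N\to\infty$.
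\end{abstract}

\section{Introduction}

Estimating a quantile beyond the range of the data requires a decision about which observations to trust. The largest ones are closest to the target, but they are the noisiest. Lower ones are precise, but they must be extrapolated further. This paper resolves the trade-off for an infinite-dimensional family that contains many standard distributions.

The family comes from the mixture quantiles model of \citet{Peng}. They write a quantile function as a nonnegative combination of basis quantile functions and fit it by regression at $J$ selected probabilities. One of their experiments uses a basis that includes normal, Student and generalized Pareto functions. A single fit to the whole sample then has a smaller mean squared error in the tail than a peaks-over-threshold fit. Their theory treats a fixed basis, and it does not cover extreme levels or the choice of the probabilities. \citet{Alvarez} develop inference for the weights when the basis is large. We study the questions that the experiment raises: how well can a mixture be extrapolated, what does a threshold cost, and which probabilities should be selected?

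We allow every nonnegative mixture of generalized Pareto quantile functions with a finite, nonnegative tail index. The target is the quantile of level $1-N^{-\alpha}$ for a fixed $\alpha>1$. Errors are relative, and are worst-case over the bounded classes of Section~\ref{sec_model}. There are three results.
\begin{itemize}
\item For an arbitrary set of ranks, the minimax error equals an explicit matrix expression up to a factor $N^{o(1)}$. An estimator computed by linear programming attains it (Theorem~\ref{thm_general}).
\item For the ranks between two powers of $N$, the minimax exponent is an explicit integral (Theorem~\ref{thm_window}). Keeping only the largest $N^\delta$ observations, $\delta<1$, always lowers it. The largest $N^{1-2/\pi}$ observations can be deleted without lowering it, and the constant is sharp.
\item Among all choices of $(\beta+o(1))\log N$ ranks, we find the best exponent and a choice that attains it (Theorem~\ref{thm_design}).
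\end{itemize}

Classical extrapolation uses the observations above a high threshold \citep{Pickands,Weissman,deHaan}. Its rates rest on second-order conditions. For the tail index, \citet{Hall} found the minimax rate under such a condition, and threshold estimators attain it; adaptive versions are studied by \citet{Carpentier} and \citet{Boucheron}. \citet{Bhattacharya} study the removal of the largest observations from the Hill estimator. \citet{deValk} studies the approximation of quantiles at levels $1-N^{-\alpha}$. Models for the whole range are proposed by \citet{Naveau} and \citet{Tokdar}. Our family replaces the second-order condition by a shape restriction, and this changes which observations matter.

The choice of a few sample quantiles is the optimal spacing problem of \citet{Ogawa}; see also \citet{Eubank}. That literature minimizes an asymptotic variance in a parametric family. Here the family is nonparametric, and the spacing determines the rate of convergence.

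The closest mathematical work is \citet{Brown}. They consider completely monotone functions that agree to relative precision $\varepsilon$ on $[0,b]$. They show that the worst discrepancy at $x>b$ has exponent $\frac2\pi\arcsin(b/x)$ in $\varepsilon$, by a reduction to a Hardy space. We use the same space. In our problem the precision varies by powers of $N$ along the interval, the errors are random and dependent, the growth rate is unknown, and the observation set is arbitrary. Related uses of analytic continuation appear in \citet{Trefethen} and \citet{Polyanskiy}. We also borrow the link between minimax risk and optimal recovery \citep{Donoho94}, the choice of the simplest model with acceptable residuals \citep{Donoho88,Davies}, and weighted Fekete points \citep{Saff}.

Section~\ref{sec_model} defines the family and Section~\ref{sec_estimation} the estimator. Section~\ref{sec_general} treats arbitrary selected probabilities. Section~\ref{sec_window} treats thresholds and trimming, and Section~\ref{sec_design} treats optimal spacing. Section~\ref{sec_conclusion} concludes. The proofs are in the appendices.

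\section{Pareto Mixture Quantiles Model}\label{sec_model}

Let $Q=$ quantile function of the observations; $V(t)=Q(1-e^{-t}/2)$, $t\ge0$, $=$ its upper half on the logarithmic scale; $Q_\xi(t)=\int_0^te^{\xi s}\,ds=$ generalized Pareto basis function with shape $\xi\in\mathbb R$ on this scale.

\paragraph{Model formulation}
We call a distribution a \emph{Pareto mixture} if
\begin{equation}\label{model}
V(t)=V(0)+\int Q_\xi(t)\,\mu(d\xi),\qquad t\ge0,
\end{equation}
where $\mu$ is a finite, nonzero, nonnegative measure and $\gamma=\sup\supp\mu\in[0,\infty)$. We call $\gamma$ the tail index. The mixing is of quantile functions, not densities. Nothing is assumed below the median.

\begin{Proposition}\label{prop_examples}
The following are Pareto mixtures: the normal, logistic and Gumbel distributions; the gamma and Weibull distributions with shape at least $1$; Student's $t$ with $\nu\ge1$ degrees of freedom; and the Burr distributions with survival function $(1+x^c)^{-d}$, $c\ge1$, $d>0$. The family is closed under shifts and finite positive combinations of quantile functions.
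\end{Proposition}

See Appendix~\ref{app_examples} for the proof.

\paragraph{Classes for uniform statements}
Let $M\ge2$, and let $\ell\ge0$ be a nondecreasing function with $\ell(t)/t\to0$. The class $\mathcal P(M,\ell)$ consists of the Pareto mixtures with
\begin{equation}\label{class}
\gamma\le M,\qquad |V(0)|\le M,\qquad \mu(\mathbb R)\le M,\qquad V'(t)\ge e^{\gamma t-\ell(t)}\quad(t\ge0).
\end{equation}
Since $t^{-1}\log V'(t)\to\gamma$ in \eqref{model}, every Pareto mixture belongs to one of these classes. Our upper bounds therefore apply to every fixed Pareto mixture. Throughout, $M$ and $\ell$ are fixed.

\section{Estimation by Constrained Linear Regression}\label{sec_estimation}

Let $N=$ size of an i.i.d.\ sample; $L=\log N$; $Y_k=$ $k$-th \emph{largest} observation; $\K\subset\{1,\dots,N\}=$ nonempty, nonrandom set of selected ranks; $J=|\K|$; $t_k=\log\frac{N+1}{2k}$; $v_k=1/k$; $\K_1=\{k\in\K:t_k\ge1\}$; $\K_2=\{k\in\K_1:k\ge L^3\}$; $\Xi=N^{-2}\mathbb Z\cap[-2L,L]=$ grid of shapes.

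The point $t_k$ corresponds to the usual plotting position $1-k/(N+1)$. We fit
\[
G(t,\bm\theta)=\theta_{\rm loc}+\sum_{\xi\in\Xi}\theta_\xi Q_\xi(t).
\]

\paragraph{Error measure}
For a vector $\bm x$ indexed by ranks, put
\[
\Err(\bm x)=\max\Big\{\max_k\frac{|x_k|}{\sqrt{v_k}},\ \max_{k\ne l}\frac{|x_k-x_l|}{\sqrt{|v_k-v_l|}}\Big\},
\]
where an empty maximum is zero. The second term accounts for the strong correlation between nearby order statistics.

\paragraph{Optimization problem statement}
For each $\bar\xi\in\Xi\cap[0,L]$, consider the linear program
\begin{equation}\label{LP}
\begin{aligned}
&\min_{\bm\theta}\ \Err\Big(\big(e^{-\bar\xi t_k}\{Y_k-G(t_k,\bm\theta)\}\big)_{k\in\K_2}\Big)\\
&\text{subject to}\quad \theta_\xi\ge0,\qquad \theta_\xi=0\ \text{ for }\xi>\bar\xi,\qquad \|\bm\theta\|_1\le L .
\end{aligned}
\end{equation}
Choose the smallest $\bar\xi$ for which the optimal value is at most $L^2$. Let $\widehat{\bm\theta}$ be the lexicographically first minimizer for this $\bar\xi$. If no $\bar\xi$ qualifies, put $\widehat{\bm\theta}=\bm0$.

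The procedure thus selects the lightest tail that fits the data. It solves polynomially many linear programs of polynomial size. It does not use $\gamma$, $M$, $\ell$ or the target level.

\section{Minimax Error for Arbitrary Selected Probabilities}\label{sec_general}

Let $\alpha>1$ be fixed; $T=\alpha L-\log2$, so that $V(T)=Q(1-N^{-\alpha})$; $\bm C=[\min(v_k,v_l)]$; $\bm A=[1/(t_k+t_l)]$; $\bm a=(1/(T+t_k))$. All indices run over $\K_1$.

The error of an estimate $\widehat V$ is
\[
\frac{|\widehat V-Q(1-N^{-\alpha})|}{Q(1-N^{-\alpha})-Q(1/2)} .
\]
The \emph{minimax error} $\Risk(\K)$ is the infimum of all $\varepsilon$ for which some function of $(Y_k)_{k\in\K}$ has error at most $\varepsilon$ with probability at least $3/4$ under every member of $\mathcal P(M,\ell)$. Define $\Delta(\K)>0$ by
\begin{equation}\label{Delta}
\Delta(\K)^2=\frac1{2T}-\bm a'(\bm A+\bm C)^{-1}\bm a .
\end{equation}
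The second term is zero if $\K_1$ is empty.

\begin{Theorem}\label{thm_general}
There is $N_0=N_0(M,\alpha)$ such that, for all $N\ge N_0$ and every $\K$,
\[
L^{-6}\,\Delta(\K)\ \le\ \Risk(\K)\ \le\ L^{8}e^{\ell(T)}\,\Delta(\K).
\]
In particular, $\Risk(\K)=N^{o(1)}\Delta(\K)$ uniformly in $\K$. Under every member of $\mathcal P(M,\ell)$, the error of $G(T,\widehat{\bm\theta})$ satisfies the upper bound with probability at least $1-1/N$. The lower bound remains true when $\gamma$ is known and equals any given number in $[0,M]$.
\end{Theorem}

The proof is in Appendix~\ref{app_general}. The matrix $\bm C$ approximates the covariance of exponential order statistics, and $\bm A$ is the Gram matrix of the functions $x\mapsto e^{-t_kx}$ in $L^2(0,\infty)$. Neither depends on the distribution, so \eqref{Delta} can be computed before the data are seen.

\section{Thresholds and Trimming}\label{sec_window}

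Let $0\le a<b\le1$; $\K_{a,b}=\{k:N^{1-b}\le k\le N^{1-a}\}$; $b^*(a)=$ the solution in $(a,1)$ of
\begin{equation}\label{bstar}
\int_0^{\pi/2}\sqrt{b^*(a)^2-a^2\sin^2\vartheta}\;d\vartheta=1;
\end{equation}
$c=\min\{b,b^*(a)\}$; $\kappa=$ the solution of the linear equation
\begin{equation}\label{kappa}
\int_0^{\pi/2}\frac{\kappa-a^2\sin^2\vartheta}{\sqrt{c^2-a^2\sin^2\vartheta}}\;d\vartheta=1 .
\end{equation}

The integral in \eqref{bstar} increases with $b^*$, equals $a$ at $b^*=a$, and exceeds $1$ at $b^*=1$. Hence $b^*$ is well defined and continuous, and $b^*(0)=2/\pi$. Also $\kappa\ge c^2$, with equality exactly when $b\ge b^*(a)$. The whole sample is $\K_{0,1}$. Taking $a>0$ imposes a high threshold, and taking $b<1$ deletes the largest observations.

\begin{Theorem}\label{thm_window}
For $\alpha>1$ and $0\le a<b\le1$, we have $\Risk(\K_{a,b})=N^{-r_{a,b}(\alpha)+o(1)}$, where
\begin{equation}\label{rate}
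r_{a,b}(\alpha)=\frac12\int_\alpha^\infty\Big(1-\frac{s^2-\kappa}{\sqrt{(s^2-a^2)(s^2-c^2)}}\Big)ds>0 .
\end{equation}
The exponent is strictly decreasing in $a$. It is strictly increasing in $b$ on $(a,b^*(a)]$ and constant in $b$ on $[b^*(a),1]$.
\end{Theorem}

The proof is in Appendix~\ref{app_window}. It also explains the formula. The order statistic of rank $N^{1-x}$ has precision $N^{-(1-x)/2}$. The exponent $r_{a,b}(\alpha)$ is the value at $\alpha$ of the least nonnegative superharmonic function on the right half-plane that is at least $(1-x)/2$ on the observed interval.

\paragraph{The whole sample}
For $a=0$ we have $\kappa=2c/\pi$, and \eqref{rate} becomes
\begin{equation}\label{rate0}
r_{0,b}(\alpha)=\frac1\pi\arcsin\frac c\alpha-\frac{\alpha-\sqrt{\alpha^2-c^2}}2,\qquad c=\min\Big\{b,\frac2\pi\Big\}.
\end{equation}
Thus every Pareto mixture can be extrapolated at a polynomial rate to every level $1-N^{-\alpha}$. The first term in \eqref{rate0} is the exponent of \citet{Brown} at precision $N^{-1/2}$. The second term accounts for the growth of the noise along the tail.

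\paragraph{Trimming}
Deleting the largest $N^\delta$ observations corresponds to $b=1-\delta$. The exponent is unchanged if and only if $\delta\le1-2/\pi\approx0.363$. Top-coding of this many observations therefore costs only a factor $N^{o(1)}$.

\paragraph{Peaks over threshold}
Keeping the largest $N^{1-a}$ observations gives
\begin{equation}\label{ratePOT}
r_{a,1}(\alpha)=\frac12\int_\alpha^\infty\Big(1-\sqrt{\frac{s^2-b^*(a)^2}{s^2-a^2}}\,\Big)ds .
\end{equation}
For $a>0$ this is smaller than $r_{0,1}(\alpha)$. The loss applies to every estimator based on these observations, including bias-corrected ones. The right side of \eqref{ratePOT} is continuous at $a=0$. Hence the largest $k_N$ observations attain the exponent of the whole sample if and only if $k_N=N^{1-o(1)}$. In particular, a fixed fraction of the sample suffices, provided it is fitted by \eqref{LP}.

\section{Optimal Selection of Probabilities}\label{sec_design}

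For $0<a<1$, let $\lambda_{a,1}=$ the measure on $(a,b^*(a))$ with density
\begin{equation}\label{design}
\frac1{2\pi}\sqrt{\frac{b^*(a)^2-x^2}{x^2-a^2}}\;;
\end{equation}
$\beta(a)=$ its total mass; $\lambda_S=L^{-1}\sum_{k\in S}\delta_{t_k/L}=$ scaled counting measure of a set $S$ of ranks.

\begin{Theorem}\label{thm_design}
The function $\beta$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. For $0<a<1$ and $\alpha>1$, the following hold.
\begin{itemize}
\item[(i)] Every sequence of sets with $|\K|\le(\beta(a)+o(1))\log N$ satisfies $\Risk(\K)\ge N^{-r_{a,1}(\alpha)-o(1)}$.
\item[(ii)] There are sets $S$, not depending on $\alpha$, with $|S|=(\beta(a)+o(1))\log N$ and $\Risk(S)=N^{-r_{a,1}(\alpha)+o(1)}$. For these sets, $\lambda_S\to\lambda_{a,1}$ weakly.
\item[(iii)] The exponent $r_{0,1}(\alpha)$ can be attained with at most $J_N$ ranks if and only if $J_N/\log N\to\infty$. If $J_N=o(\log N)$, no polynomial rate is possible.
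\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app_design}. Part (i) allows the ranks to be placed anywhere, including in tight clusters. A limit on the number of sample quantiles is thus equivalent to a threshold: the best $\beta(a)\log N$ order statistics give the same exponent as all of the largest $N^{1-a}$.

\section{Conclusion}\label{sec_conclusion}

For Pareto mixture quantiles, the value of any set of order statistics for extrapolation is given by \eqref{Delta}, and constrained linear regression attains it up to a factor $N^{o(1)}$. The best exponent requires ranks as deep as $N^{1-o(1)}$ and does not require the largest $N^{1-2/\pi}$ observations. Slightly more than $\log N$ well-placed sample quantiles are enough.

These conclusions are asymptotic and worst-case, and they assume that \eqref{model} holds exactly. The exponents are small: $r_{0,1}(\alpha)$ tends to about $0.105$ as $\alpha\downarrow1$, and $r_{0,1}(2)\approx0.051$. We have not optimized the logarithmic factors or calibrated \eqref{LP} for moderate samples. Negative tail indices are not covered.

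\begin{thebibliography}{99}\small
\bibitem[Alvarez and Orestes(2026)]{Alvarez} Alvarez, L. A. F. and V. M. Orestes (2026). Quantile mixture models: theory and applications. arXiv:2612.35512.
\bibitem[Bhattacharya et al.(2017)]{Bhattacharya} Bhattacharya, S., M. Kallitsis, and S. Stoev (2017). Trimming the Hill estimator: robustness, optimality and adaptivity. arXiv:1705.03088.
\bibitem[Boucheron and Thomas(2015)]{Boucheron} Boucheron, S. and M. Thomas (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9.
\bibitem[Brown and Grabovsky(2024)]{Brown} Brown, H. J. and Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\bibitem[Carpentier and Kim(2015)]{Carpentier} Carpentier, A. and A. K. H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25.
\bibitem[Davies and Kovac(2001)]{Davies} Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29.
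\bibitem[de Haan and Ferreira(2006)]{deHaan} de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem[de Valk(2016)]{deValk} de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. \emph{Extremes} 19.
\bibitem[Donoho(1988)]{Donoho88} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.
\bibitem[Donoho(1994)]{Donoho94} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
\bibitem[Doob(1984)]{Doob} Doob, J. L. (1984). \emph{Classical Potential Theory and Its Probabilistic Counterpart}. Springer.
\bibitem[Eubank(1981)]{Eubank} Eubank, R. L. (1981). A density-quantile function approach to optimal spacing selection. \emph{Ann. Statist.} 9.
\bibitem[Hall and Welsh(1984)]{Hall} Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12.
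\bibitem[Naveau et al.(2016)]{Naveau} Naveau, P., R. Huser, P. Ribereau, and A. Hannart (2016). Modeling jointly low, moderate, and heavy rainfall intensities without a threshold selection. \emph{Water Resour. Res.} 52.
\bibitem[Ogawa(1951)]{Ogawa} Ogawa, J. (1951). Contributions to the theory of systematic statistics, I. \emph{Osaka Math. J.} 3.
\bibitem[Peng et al.(2023)]{Peng} Peng, C., Y. Li, and S. Uryasev (2023). Mixture quantiles estimated by constrained linear regression. arXiv:2305.00081.
\bibitem[Pickands(1975)]{Pickands} Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3.
\bibitem[Polyanskiy and Wu(2019)]{Polyanskiy} Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Saff and Totik(1997)]{Saff} Saff, E. B. and V. Totik (1997). \emph{Logarithmic Potentials with External Fields}. Springer.
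\bibitem[Tokdar et al.(2022)]{Tokdar} Tokdar, S. T., S. Jiang, and E. L. Cunningham (2022). Heavy-tailed density estimation. arXiv:2211.09223.
\bibitem[Trefethen(2020)]{Trefethen} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60.
\bibitem[Weissman(1978)]{Weissman} Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop_examples}}\label{app_examples}

The closure properties follow from \eqref{model}. Put $g=V'$. We must write $g(t)=\int e^{\xi t}\mu(d\xi)$.

\paragraph{Light tails}
We have $g=R\circ V$, where $R$ is the survival function divided by the density. For smooth $F$,
\[
-(F\circ V)'=(-RF')\circ V .
\]
If $R$ is completely monotone, then $F\mapsto-RF'$ preserves complete monotonicity. By induction $g$ is then completely monotone. Bernstein's theorem gives \eqref{model} with $\gamma\le0$, and $\gamma=0$ because $V$ is unbounded.

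For the normal, logistic, Gumbel, Weibull and gamma distributions, with shape $c\ge1$ in the last two cases, $R(x)$ equals
\[
\int_0^\infty e^{-xu-u^2/2}du,\quad 1+e^{-x},\quad \sum_{n\ge0}\frac{e^{-nx}}{(n+1)!},\quad \frac{x^{1-c}}c,\quad \int_0^\infty\Big(1+\frac ux\Big)^{c-1}e^{-u}du .
\]
All five are completely monotone. For the last one, $\log(1+u/x)=\int_0^u(x+y)^{-1}dy$ is completely monotone, and so is the exponential of any nonnegative multiple of it.

\paragraph{Burr distributions}
With $s=e^{-t}/2$, we have $g=(cd)^{-1}s^{-1/(cd)}(1-s^{1/d})^{1/c-1}$. The binomial series has nonnegative coefficients when $c\ge1$.

\paragraph{Student distributions}
Here $V$ is real analytic on $t>-\log2$. Put $y=\nu g/(\nu+V^2)$, $u=1-Vy$ and $w=y^2$. From $g'/g=-1+(\nu+1)Vg/(\nu+V^2)$ we obtain
\[
\frac{g'}g=\frac1\nu-\frac{\nu+1}\nu u,\qquad u-u'=w+u^2,\qquad -w'=\frac2\nu\,w\,\{1+(\nu-1)u\}.
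\]
For large $x$, the survival function is $x^{-\nu}$ times a power series in $x^{-2}$ with positive constant term. Hence $V^{-2}$ is analytic in $\zeta=e^{-2t/\nu}$ near $0$ and has a simple zero there. Also $g/V$ is analytic there, with value $1/\nu$. Therefore $u=\sum_{n\ge1}u_n\zeta^n$ and $w=\sum_{n\ge1}w_n\zeta^n$, with $w_1>0$. The differential equations give
\[
\Big(1+\frac{2n}\nu\Big)u_n=w_n+\sum_{i=1}^{n-1}u_iu_{n-i},\qquad (n-1)w_n=(\nu-1)\sum_{i=1}^{n-1}u_iw_{n-i}.
\]
All coefficients are thus nonnegative. The function $e^{-t/\nu}g$ is a positive multiple of $\exp\{\frac{\nu+1}2\sum_n u_n\zeta^n/n\}$, so its coefficients are nonnegative too. It is real analytic on $0\le\zeta<2^{2/\nu}$. By Pringsheim's theorem its series converges at $\zeta=1$. This gives \eqref{model} with $\gamma=1/\nu$. \qed

\section{Proof of Theorem \ref{thm_general}}\label{app_general}

From now on $N$ is large, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $M$ and $\alpha$.

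\subsection{Norms}

Let $\HH=\{\re z>0\}$. Let $H^2$ be the space of functions $h(z)=\int_0^\infty e^{-xz}\varphi(x)\,dx$ with real $\varphi\in L^2$, and put $\|h\|=\|\varphi\|_2$. By the Paley--Wiener theorem, these are the functions in the Hardy space of $\HH$ that are real on $(0,\infty)$, and $\|h\|^2=\frac1{2\pi}\int|h(iy)|^2dy$.

Put $\nC{\bm x}^2=\bm x'\bm C^{-1}\bm x$. When $\Err$ or $\nC{\cdot}$ is applied to a function $h$, it acts on $(h(t_k))_{k\in\K_1}$. Let $\Phi$ map $\varphi$ to this vector. Then $\Phi\Phi^*=\bm A$ and
\[
(I+\Phi^*\bm C^{-1}\Phi)^{-1}=I-\Phi^*(\bm A+\bm C)^{-1}\Phi .
\]
Evaluating this quadratic form at $x\mapsto e^{-Tx}$ gives
\begin{equation}\label{extremal}
\Delta(\K)=\max\{h(T):h\in H^2,\ \|h\|^2+\nC h^2\le1\}.
\end{equation}
Since $\bm C$ is a Brownian covariance matrix,
\begin{equation}\label{increments}
\nC{\bm x}^2=\frac{x_{k^*}^2}{v_{k^*}}+\sum_{k<l\text{ consecutive}}\frac{(x_k-x_l)^2}{v_k-v_l},\qquad k^*=\max\K_1 .
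\end{equation}
We also have $v_k=2e^{t_k}/(N+1)$, so
\begin{equation}\label{vgap}
v_k-v_l\ge v_l(t_k-t_l)\qquad(k<l).
\end{equation}

\begin{Lemma}\label{lem_norms}
The following hold for every $\K$.
\begin{itemize}
\item[(a)] $\Err(\bm x)\le\nC{\bm x}\le2N^{3/2}\max_k|x_k|$ and $\Err(\bm x)\le2N\max_k|x_k|$.
\item[(b)] If $|F|,|F'|\le1$ on $[1,L]$ and $y_k=F(t_k)x_k$, then $\Err(\bm y)\le3\Err(\bm x)$ and $\nC{\bm y}\le(1+\sqrt L)\nC{\bm x}$.
\item[(c)] If $h$ is bounded and analytic on $\HH$ and real on $(0,\infty)$, then $\nC h\lesssim L^{3/2}\{\Err(h)+\sup_\HH|h|\}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Use \eqref{increments}, the Cauchy--Schwarz inequality, and $|v_k-v_l|\ge N^{-2}$.

(b) For $k<l$, write $y_k-y_l=F(t_k)(x_k-x_l)+x_l\{F(t_k)-F(t_l)\}$. By \eqref{vgap}, the square of the last term divided by $v_k-v_l$ is at most $\Err(\bm x)^2\min(2,t_k-t_l)$. Take the maximum over pairs for the first claim, and sum over consecutive pairs for the second.

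(c) Assume $\sup|h|=1$. Put $v(z)=2e^z/(N+1)$ and $D=h'/v$, so that $D=dh/dv$. Cauchy's estimate gives $|D|\le N$ on $\re z\ge1/2$.

Cover $[1,L]$ by $O(L)$ intervals $[x-\frac14,x+\frac14]$ with $x\ge1$. Fix one interval, a sign, and an integer $0\le i\le\lceil\log_2N\rceil$. One of the two levels $y=\pm2^i$, $y=\pm2^{i+1}$ with that sign satisfies $|D(x)-y|\ge1/2$. By Jensen's formula on the disc $|z-x|\le1/2$, the function $D-y$ has $O(L)$ zeros in the interval.

Cut $[1,L]$ at all these zeros and at the endpoints of the intervals. This gives $O(L^3)$ pieces. On each piece, either $|D|\le2$, or $D$ has constant sign and varies by a factor of at most $4$.

Now consider the terms of \eqref{increments}. Pairs inside pieces of the first kind contribute at most $4$ in total. In a piece of the second kind, let $k<l$ be the extreme ranks. The pairs inside it contribute at most
\[
(v_k-v_l)\max D^2\le16\,\frac{\{h(t_k)-h(t_l)\}^2}{v_k-v_l}\le16\,\Err(h)^2 .
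\]
There are $O(L^3)$ remaining terms, and each is at most $\Err(h)^2$.
\end{proof}

\subsection{Upper bound}

\paragraph{The noise}
By R\'enyi's representation, we may write $Y_k=Q(1-e^{-t_k-Z_k}/2)$, where
\[
Z_k=\sum_{i=k}^N\Big\{\frac{E_i}i-\log\Big(1+\frac1i\Big)\Big\}
\]
and the $E_i$ are independent standard exponential variables.

Fix $k<l\le N+1$. Put $X=\sum_{i=k}^{l-1}(E_i-1)/i$ and $\sigma^2=\sum_{i=k}^{l-1}i^{-2}\le2(v_k-v_l)$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, we have $\mathbb Ee^{\pm X/(2\sigma)}\le e^{1/4}$. Hence $\mathbb P(|X|>8L\sigma)\le3N^{-4}$. Also $|Z_k-Z_l-X|\le\sigma^2/2$. A union bound shows that, with probability at least $1-1/N$,
\begin{equation}\label{event}
|Z_k|\lesssim L\sqrt{v_k},\qquad |Z_k-Z_l|\lesssim L\sqrt{|v_k-v_l|}\qquad\text{for all }k,l .
\end{equation}
We work on this event. For $k\in\K_2$ we then have $|Z_k|\le1/2$ and $Y_k=V(t_k+Z_k)$.

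Put $m(t)=e^{-\gamma t}V'(t)$, so that $0<m\le M$ and $|m'(t)|\le M/t$. For $k\in\K_2$, define
\[
n_k=e^{-\gamma t_k}\{Y_k-V(t_k)\}=\int_0^{Z_k}e^{\gamma x}m(t_k+x)\,dx .
\]
Then $|n_k|\lesssim|Z_k|$, and for $k<l$,
\[
|n_k-n_l|\lesssim|Z_k-Z_l|+|Z_l|\min(1,t_k-t_l).
\]
By \eqref{vgap} and \eqref{event}, $\Err(\bm n)\lesssim L$.

\paragraph{The selected shape is at most $\gamma$}
In \eqref{model}, round each $\xi\ge-L$ down to $\Xi$. For $\xi<-L$, replace $Q_\xi$ by the constant $1/|\xi|$. This gives a vector $\bm\theta^\circ$ with $\|\bm\theta^\circ\|_1\le2M\le L$ and
\[
e^{-\gamma t}|G(t,\bm\theta^\circ)-V(t)|\le ML^2N^{-2}+MN^{-1},\qquad1\le t\le L .
\]
Take $\bar\xi$ equal to $\gamma$ rounded down to $\Xi$. Then $\bm\theta^\circ$ is feasible in \eqref{LP}. By Lemma~\ref{lem_norms}(a,b), its objective value is $O(L)$, which is less than $L^2$. The selected $\bar\xi$ therefore exists and is at most $\gamma$.

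\paragraph{Extrapolation}
Define
\[
h(z)=\frac{e^{-\gamma z}\{G(z,\widehat{\bm\theta})-V(z)\}}{(1+z)^2},\qquad z\in\HH .
\]
For $\xi\le\gamma$ we have $|Q_\xi(z)|\le|z|e^{\gamma\re z}$, because $\gamma\ge0$. Hence $|h(z)|\lesssim L/|1+z|$ and $\|h\|\lesssim L$.

Let $\widehat e_k$ be the weighted residuals in the selected program. For $k\in\K_2$,
\[
h(t_k)=(1+t_k)^{-2}\big\{n_k-e^{-(\gamma-\bar\xi)t_k}\,\widehat e_k\big\}.
\]
By Lemma~\ref{lem_norms}(b), the terms of $\Err(h)$ that involve only ranks in $\K_2$ are $O(L^2)$. Every other term involves a rank below $L^3$, so its denominator is $\gtrsim L^{-3}$. Thus $\Err(h)\lesssim L^4$.

Lemma~\ref{lem_norms}(c) and \eqref{extremal} now give $|h(T)|\lesssim L^{11/2}\Delta(\K)$. Therefore
\[
|G(T,\widehat{\bm\theta})-V(T)|\lesssim L^{15/2}e^{\gamma T}\Delta(\K).
\]
By \eqref{class}, $V(T)-V(0)\ge e^{\gamma T-M-\ell(T)}$. The upper bound follows.

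\subsection{Lower bound}

\paragraph{A perturbation}
Let $h$ attain the maximum in \eqref{extremal}, and write $\Delta=\Delta(\K)$. Testing \eqref{extremal} with a multiple of $1/(1+z)$ and using Lemma~\ref{lem_norms}(a) gives $\Delta\ge N^{-2}$.

Let $h_1$ be obtained by restricting the density $\varphi$ of $h$ to $[0,3L]$. Then $|h-h_1|\le N^{-3}$ on $[1,\infty)$. Hence $\nC{h_1}\le2$ and $h_1(T)\ge\Delta/2$. Moreover $\|h_1^{(i)}\|\le(3L)^i$, and $|h_1|\le\sqrt{3L}$ on $[0,\infty)$. Put
\[
H(z)=L^{-4}P(z)h_1(z),\qquad P(z)=\Big(\frac z{z+2}\Big)^{\lceil5L\rceil}.
\]
On $\HH$ we have $|P|\le1$ and $|P^{(i)}|\lesssim L^i$ for $i\le3$. So $\|H^{(i)}\|\lesssim1/L$ for $i\le3$. By the Cauchy--Schwarz inequality, the density $\varphi_H$ of $H$ satisfies
\begin{equation}\label{moments}
\int_0^\infty(1+x)^2|\varphi_H(x)|\,dx\lesssim1/L .
\end{equation}
Further, $|P'|\le1$ on $[1,\infty)$, $P\le N^{-3}$ on $[0,2]$, and $P(T)\gtrsim1$. With Lemma~\ref{lem_norms}(b), this gives
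\begin{equation}\label{Hprop}
\nC H\le\frac1L,\qquad \sup_{[0,2]}|H|\le N^{-3},\qquad H(0)=H'(0)=0,\qquad H(T)\gtrsim L^{-4}\Delta .
\end{equation}

\paragraph{Two distributions}
Fix $\gamma\in[0,M]$ and put $q(x)=(\gamma-x)\varphi_H(x)$. For $i=0,1$ and $t\ge0$, define
\[
m_i(t)=1+\int_0^\infty e^{-xt}\{|q(x)|+i\,q(x)\}\,dx,\qquad V_i(t)=\int_0^te^{\gamma s}m_i(s)\,ds .
\]
Below the median, that is, for $-\log2<t<0$, put $V_i(t)=t$. By \eqref{moments}, $0\le m_i-1\lesssim1/L$ and $|m_i'|\lesssim1/L$. Both distributions thus belong to $\mathcal P(M,\ell)$ and have tail index $\gamma$. Also $V_1(t)-V_0(t)=e^{\gamma t}H(t)$ for $t\ge0$.

Define $u$ by $V_1(t)=V_0(t+u(t))$. Then $u=0$ for $t\le0$. For $t\ge0$,
\[
\int_0^{u(t)}e^{\gamma x}m_0(t+x)\,dx=H(t),\qquad 1+u'(t)=\frac{e^{-\gamma u(t)}m_1(t)}{m_0(t+u(t))}.
\]
These identities give $|u|\le2|H|$, $u'(0)=0$, and $|u|+|u'|+|u''|\lesssim1/L$.

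Put $w=e^{-u}-1$. The first identity shows that $w=FH$ on $[0,\infty)$, where
\[
F=\frac{e^{-u}-1}{u}\Big/\int_0^1e^{\gamma ux}m_0(t+ux)\,dx,\qquad |F|+|F'|\lesssim1 .
\]
By \eqref{Hprop} and Lemma~\ref{lem_norms}(b),
\begin{equation}\label{wprop}
\nC w^2\lesssim1/L,\qquad |w(t)|\lesssim N^{-3}\quad(t\le2).
\end{equation}

\paragraph{The selected order statistics have nearly the same law}
Write $\K=\{k_1<\dots<k_J\}$, $k_0=0$ and $k_{J+1}=N+1$. Put $d_j=k_j-k_{j-1}$ and $s_j=k_j/(N+1)$. Let $W_j$ be the $k_j$-th smallest of $N$ independent uniform variables, with $W_0=0$ and $W_{J+1}=1$.

Put $\psi(s)=s\,w(-\log2s)$. Then $\psi(0)=\psi(1)=0$, $\psi$ is $C^1$ on $(0,1]$, $|\psi'|\lesssim1/L$, and $|\psi''(s)|\lesssim1/(Ls)$ for $s\ne1/2$. Apply the survival function of distribution $0$ to the selected order statistics. The result has the law of $(W_j)$ under distribution $0$, and that of $(W_j+\psi(W_j))$ under distribution $1$.

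The density of $(W_j)$ is proportional to $\prod_{j=1}^{J+1}(W_j-W_{j-1})^{d_j-1}$. Write $\psi[x,y]$ for the divided difference, with $\psi[x,x]=\psi'(x)$. The Kullback--Leibler divergence of the second law from the first is
\[
\mathrm{KL}=-\mathbb E\Big\{\sum_{j=1}^{J+1}(d_j-1)\log(1+\psi[W_{j-1},W_j])+\sum_{j=1}^J\log(1+\psi'(W_j))\Big\}.
\]
If $\psi$ is replaced by $\varepsilon\psi$ with $|\varepsilon|\le1$, this expression is still a divergence. It is thus nonnegative, and it vanishes at $\varepsilon=0$. Its linear term in $\varepsilon$ must therefore be zero. Consequently
\begin{equation}\label{KL}
\mathrm{KL}\le\sum_{j=1}^{J+1}(d_j-1)\,\mathbb E\,\psi[W_{j-1},W_j]^2+\sum_{j=1}^J\mathbb E\,\psi'(W_j)^2 .
\end{equation}

For $0\le x\le y$, the partial derivatives of $\psi[x,y]$ are $O(1/(Ly))$. To see this, use the bound on $\psi''$ when $x\ge y/2$, and the bound on $\psi'$ otherwise. Hence, for $x\le y$,
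\[
\big|\psi[x,y]-\psi[s_{j-1},s_j]\big|\lesssim\frac{|x-s_{j-1}|+|y-s_j|}{L\,s_j}.
\]
Indeed, we integrate along the segment if $y\ge s_j/2$, and use $|\psi'|\lesssim1/L$ otherwise.

Apply this with $(x,y)=(W_{j-1},W_j)$ and with $(x,y)=(W_j,W_j)$. Since $\mathbb E(W_j-s_j)^2\le k_j/(N+1)^2$, the mean square differences are $O(L^{-2}/k_j)$ and $O(L^{-2}d_j/k_j)$, respectively. As $\sum_jd_j/k_j\lesssim L$, \eqref{KL} yields
\[
\mathrm{KL}\le2\sum_{j=1}^{J+1}d_j\,\psi[s_{j-1},s_j]^2+O(1/L).
\]
Put $w_j=w(t_{k_j})$ and $w_{J+1}=0$. We use the identity
\[
\frac{(ly-kx)^2}{l-k}=ly^2-kx^2+\frac{kl(y-x)^2}{l-k}.
\]
The first two terms telescope, so
\[
\sum_{j=1}^{J+1}d_j\,\psi[s_{j-1},s_j]^2=\sum_{j=2}^{J+1}\frac{(w_{j-1}-w_j)^2}{v_{k_{j-1}}-v_{k_j}} .
\]
The terms with both ranks in $\K_1$ sum to at most $\nC w^2$. The terms with $t_{k_{j-1}}\le2$ sum to $O(N^{-3})$ by \eqref{wprop}. At most one term remains. It has $k_{j-1}=k^*$ and a denominator of at least $(1-e^{-1})v_{k^*}$, so it is $O(\nC w^2+N^{-3})$. Thus $\mathrm{KL}\lesssim1/L$.

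By Pinsker's inequality, the two laws are at total variation distance less than $1/2$. Suppose an estimator has error at most $\varepsilon$ with probability at least $3/4$ under both. Then some value of it has error at most $\varepsilon$ for both. Hence
\[
e^{\gamma T}H(T)\le\varepsilon\{V_0(T)+V_1(T)\}\le4\varepsilon Te^{\gamma T}.
\]
By \eqref{Hprop}, $\varepsilon\gtrsim L^{-5}\Delta$. This proves the lower bound. \qed

\section{Proof of Theorem \ref{thm_window}}\label{app_window}

For a nonnegative measure $\lambda$ on $\HH$, let
\[
U^\lambda(z)=\int\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|\,\lambda(d\zeta)
\]
be its Green potential. Supports are taken relative to $\HH$. Put $f(x)=(1-x)/2$. We use two classical facts \citep[Sections 1.V.8--10]{Doob}. In both, $U^\lambda$ is assumed finite $\lambda$-a.e.
\begin{itemize}
\item \emph{Domination.} If $v\ge0$ is superharmonic on $\HH$ and $U^\lambda\le v$ holds $\lambda$-a.e., then $U^\lambda\le v$ on $\HH$.
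\item \emph{Approximation.} If $\lambda$ is finite, then it has restrictions to compact sets that omit arbitrarily little mass and have continuous potentials.
\end{itemize}

\subsection{Reduction to finite products}

For $\rho\ge0$, put $d_\rho(s,t)=\min\{1,|s-t|/(s+t)+\rho\}$. Given any $\K$, let $S_\rho$ be a subset of $\K_1$ that maximizes
\[
\prod_{k\in S}\sqrt k\ \prod_{k,l\in S,\ k<l}d_\rho(t_k,t_l)
\]
over subsets $S$ of all sizes. We use only $\rho=0$ and $\rho=1/L$. Deleting or adding one rank shows that $S=S_\rho$ satisfies
\begin{align}
\prod_{l\in S\setminus\{k\}}d_\rho(t_k,t_l)&\ge k^{-1/2},\qquad k\in S,\label{delete}\\
\prod_{l\in S}d_\rho(t_k,t_l)&\le k^{-1/2},\qquad k\in\K_1\setminus S.\label{add}
\end{align}
Two points of an interval $[s,2s]$ have $d_\rho\le1/2$. By \eqref{delete}, such an interval contains at most $1+L/(2\log2)\le L$ points $t_k$ with $k\in S$. Hence
\begin{equation}\label{dyadic}
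\lambda_S([s,2s])\le1\quad(s>0),\qquad |S|\le L^2 .
\end{equation}
Let $B_S(z)=\prod_{k\in S}(z-t_k)/(z+t_k)$. Then $|B_S(Lz)|=N^{-U^{\lambda_S}(z)}$.

\begin{Lemma}\label{lem_products}
For every $\K$,
\[
L^{-3}B_{S_{1/L}}(T)\lesssim\Delta(\K)\le\Delta(S_0)\lesssim L^2B_{S_0}(T).
\]
\end{Lemma}

\begin{proof}
Removing ranks cannot increase \eqref{increments}. The middle inequality thus follows from \eqref{extremal}.

For the last inequality, let $B=B_{S_0}$, and let $h$ be feasible in \eqref{extremal} for $S_0$. Then $|h(t_k)|\le k^{-1/2}$ on $S_0$. The residue theorem gives
\[
\frac{h(T)}{B(T)}=\sum_{k\in S_0}\frac{h(t_k)}{B'(t_k)(T-t_k)}+\frac1{2\pi}\int\frac{h(iy)}{B(iy)(T-iy)}\,dy .
\]
The last term has modulus at most $(2T)^{-1/2}$. By \eqref{delete}, $|B'(t_k)|\ge k^{-1/2}/(2t_k)$. Since $T-t_k\gtrsim L$, each summand is $O(1)$. Now use \eqref{dyadic}.

For the first inequality, let $S=S_{1/L}$ and $B=B_S$. Each factor of $B$ has modulus at most $1$ and is $1$-Lipschitz on $\re z\ge1/2$. By \eqref{add},
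\begin{equation}\label{disc}
|B(z)|\le\sqrt{v_k}\qquad\text{for }|z-t_k|\le1/L,\quad k\in\K_1\setminus S .
\end{equation}
In particular, $|B(t_k)|\le\sqrt{v_k}$ on all of $\K_1$. Consider a pair $k,l\in\K_1$.
\begin{itemize}
\item If both ranks are in $S$, then $B(t_k)-B(t_l)=0$.
\item If $|t_k-t_l|>1/L$, then $|v_k-v_l|\ge\max(v_k,v_l)/(2L)$.
\item If $|t_k-t_l|\le1/L$ and $k\notin S$, then \eqref{disc} and the Schwarz lemma give $|B(t_k)-B(t_l)|\le2L\sqrt{v_k}\,|t_k-t_l|$. Also $|v_k-v_l|\ge v_k|t_k-t_l|/2$.
\end{itemize}
Thus $\Err(B)\lesssim\sqrt L$. By Lemma~\ref{lem_norms}(b,c), the function $h=B/(1+z)$ has $\nC h\lesssim L^2$. Since $\|h\|\le1$, \eqref{extremal} gives the claim.
\end{proof}

\begin{Lemma}\label{lem_limit}
Take any sequence of sets $\K$, and let $S=S_0$ or $S=S_{1/L}$. Every subsequence has a further subsequence along which $\lambda_S$ converges vaguely on $(0,\infty)$ to a measure $\lambda$ on $(0,1]$. Along it,
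\[
B_S(T)=N^{-U^\lambda(\alpha)+o(1)},\qquad\text{and}\qquad U^\lambda\le f\ \text{ on }\supp\lambda .
\]
If $\K=\K_{a,b}$ and $S=S_0$, then also $U^\lambda\ge f$ Lebesgue-a.e.\ on $(a,b)$.
\end{Lemma}

\begin{proof}
Vague compactness follows from \eqref{dyadic}. The same bound gives $\int_0^\varepsilon s\,\lambda_S(ds)\le2\varepsilon$. Hence integrals converge for every continuous function on $(0,1]$ that is bounded by a multiple of $s$. Since $T/L\to\alpha>1$, we get $U^{\lambda_S}(T/L)\to U^\lambda(\alpha)$.

Let $x\in\supp\lambda$, and choose $k\in S$ with $t_k/L\to x$. For fixed $\delta\in(0,1)$ and large $N$, \eqref{delete} gives
\[
\int-\log d_\delta(t_k/L,s)\,\lambda_S(ds)\le\frac{\log\sqrt k+\log(1/\delta)}L\longrightarrow f(x).
\]
The integrand is nonnegative and jointly continuous. Letting $N\to\infty$ and then $\delta\to0$ gives $U^\lambda(x)\le f(x)$.

For the last claim, \eqref{add} gives $|B_S(t_k)|\le k^{-1/2}$ on $\K_1$. We have $|B_S'|\le1$ on $[1,\infty)$ and $t_k-t_{k+1}\le1/k$. Thus $|B_S|\le2k^{-1/2}$ on $[t_{k+1},t_k]$ whenever $k,k+1\in\K_1$. It follows that $U^{\lambda_S}\ge f-o(1)$ uniformly on compact subsets of $(a,b)$.

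Let $\chi\ge0$ be continuous with compact support in $(a,b)$. The potential of $\chi\,dx$ is continuous and bounded by a multiple of $s$. By Fubini's theorem,
\[
\int U^\lambda\chi\,dx=\lim\int U^{\lambda_S}\chi\,dx\ge\int f\chi\,dx .\qedhere
\]
\end{proof}

\subsection{The limiting measure}

With $c$ and $\kappa$ as in Section~\ref{sec_window}, define
\[
\lambda_{a,b}(ds)=\frac1{2\pi}\,\frac{\kappa-s^2}{\sqrt{(s^2-a^2)(c^2-s^2)}}\,ds,\qquad a<s<c .
\]
This measure is nonnegative because $\kappa\ge c^2$. It agrees with \eqref{design} when $b=1$. Write $U=U^{\lambda_{a,b}}$. The density is locally in $L^{3/2}$ on $(0,\infty)$ and has a finite first moment, so $U$ is continuous on $\HH$.

Differentiate $U$ on the positive axis and substitute $y=s^2$. For $x\ne a,c$ this gives
\[
U'(x)=-\frac12-\frac{\kappa-x^2}2\,I(x),\qquad I(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{a^2}^{c^2}\frac{dy}{(x^2-y)\sqrt{(y-a^2)(c^2-y)}} .
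\]
Here $I$ is the Stieltjes transform of an arcsine law. It vanishes on $(a,c)$. It equals $\{(x^2-a^2)(x^2-c^2)\}^{-1/2}$ for $x>c$, and the negative of this for $x<a$.

If $a>0$, then $U(0+)=0$, and integration over $(0,a)$ with \eqref{kappa} gives $U(a)=f(a)$. If $a=0$, then
\[
U(0+)=\frac\kappa{2\pi c}\int_0^\infty\log\Big|\frac{1+y}{1-y}\Big|\frac{dy}y=\frac{\pi\kappa}{4c}=\frac12=f(0).
\]
In both cases $U=f$ on $\supp\lambda_{a,b}$. If $c<b$, then $\kappa=c^2$, so $(U-f)'>0$ on $(c,\infty)$. Finally, $U(\infty)=0$. Altogether,
\begin{equation}\label{Uprop}
U=f\ \text{ on }\supp\lambda_{a,b},\qquad U\ge f\ \text{ on }[a,b]\cap\HH,\qquad U(\alpha)=r_{a,b}(\alpha)>0 .
\end{equation}

\subsection{Completion of the proof}

Take $\K=\K_{a,b}$, and let $\lambda$ be a limit as in Lemma~\ref{lem_limit}. Its support lies in $[a,b]$, and $U^\lambda\le f\le U$ on that support. By domination, $U^\lambda\le U$ on $\HH$.

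When $S=S_0$, we also have $U=f\le U^\lambda$ almost everywhere with respect to $\lambda_{a,b}$. Domination then gives $U^\lambda=U$, and hence $\lambda=\lambda_{a,b}$. These conclusions hold for every subsequential limit. By Lemma~\ref{lem_products},
\begin{equation}\label{windowlimit}
\Delta(\K_{a,b})=N^{-r_{a,b}(\alpha)+o(1)},\qquad \Delta(S_0)=N^{-r_{a,b}(\alpha)+o(1)},\qquad \lambda_{S_0}\to\lambda_{a,b}.
\end{equation}
Theorem~\ref{thm_general} now gives the rate.

For monotonicity, let $[a,b]\subset[a',b']$. By \eqref{Uprop} and domination, $U^{\lambda_{a',b'}}-U^{\lambda_{a,b}}\ge0$. This difference is harmonic on the connected set $\HH\setminus(0,1]$. If it vanishes at $\alpha$, then it vanishes on that set, and the two measures coincide. But their supports differ when $a'<a$, and also when $a'=a$ and $b<b'\le b^*(a)$. For $b\ge b^*(a)$, formula \eqref{rate} does not involve $b$. \qed

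\section{Proof of Theorem \ref{thm_design}}\label{app_design}

The main step compares $\lambda_{a,1}$ with every measure that can arise in Lemma~\ref{lem_limit}. The constraint on such a measure depends on its own support, so the comparison is not a convex problem. We use a topological argument.

\begin{Lemma}\label{lem_mass}
Let $0<a<1$. Let $\lambda$ be a nonnegative measure on $(0,1]$ of mass at most $\beta(a)$, with $U^\lambda\le f$ on $\supp\lambda$. Then $U^\lambda(\alpha)\le r_{a,1}(\alpha)$ for every $\alpha>1$.
\end{Lemma}

\begin{proof}
Restricting $\lambda$ preserves the hypotheses, and the Green kernel at $\alpha$ is bounded on $(0,1]$. By approximation, we may assume that $\lambda$ has compact support in $\HH$ and a continuous potential.

Put $w=U^\lambda-U^{\lambda_{a,1}}$. This function is continuous, satisfies $w(\bar z)=w(z)$, and tends to zero at the imaginary axis and at infinity. Suppose that $w(\alpha)>0$. Let $\Omega$ be the component of $\{w>0\}$ that contains $\alpha$.

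If $\Omega$ did not meet $\supp\lambda$, then $w$ would be subharmonic on $\Omega$ with zero boundary values. This contradicts the maximum principle. So $\Omega$ contains a point $s\in\supp\lambda$. By \eqref{Uprop}, $w\le0$ on $\supp\lambda\cap[a,1]$. Hence $s<a$.

Join $s$ to $\alpha$ by a path in $\Omega$, and fold it into the closed upper half-plane by reflection. The folded path and its mirror image form a closed curve $\Gamma\subset\HH$ on which $w>0$. Each point of $(s,\alpha)$ either lies on $\Gamma$ or has winding number $\pm1$ with respect to it. The unbounded component $O$ of $\HH\setminus\Gamma$ therefore does not meet $\supp\lambda_{a,1}\subset(s,\alpha)$.

It follows that $w$ is superharmonic on $O$. Its boundary values are nonnegative, and they are positive on $\Gamma$. By the minimum principle, $w>0$ on $O$.

Choose a closed disc in $\HH$ whose interior contains $\Gamma$ and both supports. Its Green equilibrium measure $\sigma$ is carried by the boundary circle, which lies in $O$. Normalize $\sigma$ so that $U^\sigma=1$ on the disc. Then
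\[
\lambda(\HH)-\beta(a)=\int U^\sigma\,d(\lambda-\lambda_{a,1})=\int w\,d\sigma>0 .
\]
This contradicts the bound on the mass of $\lambda$.
\end{proof}

\paragraph{Part (i)}
Apply Lemma~\ref{lem_limit} with $S=S_{1/L}\subset\K$. Every limit has mass at most $\beta(a)$, so Lemma~\ref{lem_mass} applies to it. Lemma~\ref{lem_products} gives $\Delta(\K)\ge N^{-r_{a,1}(\alpha)-o(1)}$. Theorem~\ref{thm_general} completes the proof.

\paragraph{Part (ii)}
Take $S=S_0$ for $\K_{a,1}$. This set does not depend on $\alpha$. Its rate follows from \eqref{windowlimit} and Theorem~\ref{thm_general}. Since $a>0$, the measures $\lambda_S$ are eventually carried by $[a/2,1]$. Their convergence is therefore weak, and $|S|/L\to\beta(a)$.

\paragraph{The function $\beta$}
The substitution $x^2=a^2+\{b^*(a)^2-a^2\}y$ in \eqref{design} shows that $\beta$ is continuous and that $\beta(a)\le\{b^*(a)^2-a^2\}/(8a)$. Hence $\beta(a)\to0$ as $a\to1$. By Fatou's lemma, $\beta(a)\to\infty$ as $a\to0$. By parts (i) and (ii), $\beta(a)$ determines $r_{a,1}(\alpha)$, which is strictly decreasing in $a$. So $\beta$ is injective, and it is a decreasing bijection.

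\paragraph{Part (iii)}
By \eqref{ratePOT}, $r_{a,1}(\alpha)\to r_{0,1}(\alpha)$ as $a\to0$, and $r_{a,1}(\alpha)\to0$ as $a\to1$.

If $J_N/L\to\infty$, then for each fixed $a>0$ the sets in (ii) eventually have at most $J_N$ elements. Letting $a\to0$ slowly gives the exponent $r_{0,1}(\alpha)$.

If $J_N/L$ is bounded along a subsequence, then (i) applies along it for some $a>0$. The exponent is then at most $r_{a,1}(\alpha)<r_{0,1}(\alpha)$.

If $J_N=o(L)$, then (i) applies for every $a<1$. Hence $\Risk(\K)\ge N^{-o(1)}$. \qed

\end{document}
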